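# How Many Prediction Intervals Can a Holdout Set Try for Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kivaranovic, Johnson and Leeb train $K$ networks and report the first one whose prediction interval covers a fraction $1-\alpha$ of $n$ holdout observations. The intervals are not nested, so the conformal argument does not apply, and existing guarantees of average coverage require lowering $\alpha$. We ask how many networks can be tried without lowering it. For i.i.d. data and $\alpha<1/2$, two are free at every sample size under the usual conformal rounding. For large $n$ the answer depends on the arithmetic of $\alpha$. A fixed number $K$ is free if and only if $\alpha$ is not the value of a zero-sum game with $K$ rows and payoffs in $\{0,1\}$. In that case the worst-case coverage is
$$1-\alpha+(1+o(1))\sqrt{\alpha(1-\alpha)\log_K(n)/n},$$
where $\log_K$ is the $K$-fold iterated logarithm. At $\alpha=0.1$, nine networks are eventually free and ten are not. For almost every $\alpha$, the number of free networks is $\log^*n+O(1)$.

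## 1 Introduction

A simple way to obtain a prediction interval (PI) from a neural network is to check its coverage on holdout data and to train another network if the check fails. Kivaranovic, Johnson and Leeb (2020), henceforth KJL, formalize this in their Algorithm 2. They fit quantile networks on a grid of $K$ levels, return the first one that passes, and return the real line if none does. They show that the result is probably approximately valid and remark that it need not control average coverage. Their Corollary 1 restores average coverage by lowering $\alpha$ by a term of order $\sqrt{\log(Kn)/n}$.

The same rule is now studied as conformal risk control with a non-monotone loss, where it is known to fail in general (Angelopoulos et al., 2024). Angelopoulos (2026) bounds its excess risk on a finite grid by $n^{-1/2}$ up to logarithmic factors. The closest work is that of Aldirawi, Li and Guo (2026). They prove the bound $O(\sqrt{\log(K)/n})$, and a matching lower bound for grids of at least four points in which the fallback has risk exactly $\alpha$. Other authors obtain guarantees by changing the selection rule or the reported set (Yang and Kuchibhotla, 2021; Liang, Zhu and Barber, 2024; Angelopoulos et al., 2025; Hegazy, Jordan and Dieuleveut, 2026).

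These bounds on the excess risk are positive, so they cannot tell whether a given number of networks needs a correction at all. We determine the sign of the worst-case coverage error for every fixed $K$ and large $n$, together with its size. To our knowledge, this question has not been considered before.

The rest of this section sets up the problem. Section 2 treats two networks, a fixed number of networks, and a growing number of networks. Section 3 works out the level $\alpha=0.1$ that KJL use in their experiments.

### 1.1 Greedy prediction intervals

Fix $\alpha\in(0,1/2)$ and let $\sigma^2=\alpha(1-\alpha)$. The training set $D_1$, the holdout set $D_2$ of size $n$, and the new pair $(X,Y)$ consist of i.i.d. observations. We condition on $D_1$, so that the fitted intervals $[l_k(x),u_k(x)]$, $1\le k\le K$, are fixed.

The *miss pattern* of $(X,Y)$ is the vector $A\in\{0,1\}^K$ with $A_k=\mathbf 1\{Y\notin[l_k(X),u_k(X)]\}$. Let $P$ be its law, let $p_k=P(A_k=1)$, and let $S_k$ be the number of misses of network $k$ on $D_2$. Network $k$ *passes* if $S_k\le t$ and *fails* otherwise, where the cutoff $t=t_n$ satisfies
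$$\alpha n-1\le t\le\alpha n .$$
KJL use $t=\alpha n$. The conformal cutoff is $t=\alpha(n+1)-1$.

> **Algorithm 1 (Greedy PI of KJL).**
> **Input:** Holdout data $D_2$, networks $1,\dots,K$, cutoff $t$.
> **Set:** $\hat k=\min\{k:S_k\le t\}$, or $\hat k=K+1$ if no network passes.
> **Return:** $[l_{\hat k}(x),u_{\hat k}(x)]$ if $\hat k\le K$, and $\mathbb R$ otherwise.

With $p_{K+1}=0$, the returned interval misses $Y$ with probability $\mathbb E[p_{\hat k}]$. Put $\xi_k=\sqrt n(p_k-\alpha)$, so that $\xi_{K+1}=-\alpha\sqrt n$.

**Definition 1.** Let $\Delta(P)=\mathbb E[\xi_{\hat k}]$, and let $\Delta_{n,K}$ be the supremum of $\Delta(P)$ over all laws $P$ on $\{0,1\}^K$. We say that $K$ networks are *free* if $\Delta_{n,K}\le0$. The largest such $K$ is denoted by $K^*(n,\alpha)$.

The worst-case average coverage is thus $1-\alpha-\Delta_{n,K}/\sqrt n$. We have $\Delta_{n,0}=-\alpha\sqrt n$. Since a network may be repeated, $\Delta_{n,K}$ is nondecreasing in $K$.

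Call $P$ *sorted* if $p_1\ge\dots\ge p_K$. After sorting, the algorithm returns the worst network that passes. It therefore suffices to prove upper bounds for sorted laws. These bounds then hold for *every* rule that uses $D_2$ to return a passing network or the real line, such as choosing the shortest passing interval.

We write $\log_0n=n$, $\log_{j+1}n=\log(\log_jn)$ and $\log^*n=\min\{j:\log_jn\le1\}$. All logarithms are natural.

### 1.2 The game behind a confidence level

For a nonempty set $T\subseteq\{0,1\}^j$, the minimax theorem gives
$$v(T):=\max_Q\min_{k\le j}Q(A_k=1)=\min_\lambda\max_{a\in T}\lambda'a ,$$
where $Q$ ranges over laws on $T$ and $\lambda$ over probability vectors. This is the value of the game with $j$ rows whose columns are the elements of $T$. Let $V_j$ be the finite set of all such values. It contains $0$ and $1$, and repeating a coordinate shows that $V_j\subseteq V_{j+1}$.

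**Definition 2.** Let $\kappa(\alpha)=\min\{j:\alpha\in V_j\}$, with $\min\emptyset=\infty$. For $j<\kappa(\alpha)$, let $\gamma_j\in(0,\alpha]$ be the distance from $\alpha$ to $V_j$, and let $\Lambda_j=(2^{j+1}/\gamma_j)^3$.

We record some standard consequences of linear programming.

**Lemma 1.**

(i) *Each nonzero element of $V_j$ is at least $1/j$ and is rational with denominator at most $(j+1)!$.*

(ii) *If $\alpha$ is irrational, then $\kappa(\alpha)=\infty$. If $\alpha$ is rational with denominator $b$, then $1/\alpha\le\kappa(\alpha)\le b$. In particular, $\kappa(1/b)=b$.*

(iii) *If $j=\kappa(\alpha)<\infty$, there are a law $Q$ on $\{0,1\}^j$ and a strictly positive probability vector $\lambda$ such that $Q(A_k=1)=\alpha$ for all $k$ and $Q(\lambda'A=\alpha)=1$.*

*Proof.* (i) If $v(T)>0$, choose for each $k$ an element of $T$ with $a_k=1$. Mixing these uniformly gives $v(T)\ge1/j$. Next, $v(T)$ is the minimum of $v$ subject to $\lambda'a\le v$ for $a\in T$, $\lambda\ge0$ and $\sum_k\lambda_k=1$. An optimal vertex solves a nonsingular system of $j+1$ equations with entries in $\{0,\pm1\}$. Apply Cramer's rule.

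(ii) The set of all vectors in $\{0,1\}^b$ with exactly $\alpha b$ ones has value $\alpha$. The rest follows from (i).

(iii) Take $T$ with $v(T)=\alpha$ and optimal $Q$ and $\lambda$. If $\lambda_k=0$, deleting coordinate $k$ would preserve the value, contrary to the minimality of $j$. Both claims now follow because equality must hold throughout $\alpha\le\sum_k\lambda_kQ(A_k=1)=\mathbb E_Q[\lambda'A]\le\alpha$. ∎

### 1.3 Comments on the class of networks

Definition 1 allows all laws $P$, whereas the networks of KJL are empirical risk minimizers. At level $\tau$, their loss for an ordered output $(l,m,u)$ can be written as
$$\tfrac\tau2(u-l)+(l-y)_++(y-u)_++\tfrac12|y-m| .$$
Since the architecture is arbitrary, minimizing this loss places no restriction on $P$.

To see this, fix a grid $1>\tau_1>\dots>\tau_K>0$, and let $X\sim P$ and $Y=0$. Take the class consisting of the $K$ affine maps
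$$N^{(k)}(x)=\big(\epsilon(2x_k-1),\ \tau_k^2,\ 4-2\tau_k\big).$$
At every observation, the level-$\tau$ loss of $N^{(k)}$ is within $\epsilon$ of $2\tau-\tau^2/2+(\tau-\tau_k)^2/2$. For small $\epsilon>0$, the outputs are ordered and $N^{(k)}$ is the unique minimizer at level $\tau_k$ on every training set. Its interval misses $Y$ exactly when $X_k=1$, so the miss pattern has law $P$.

## 2 Average coverage of greedy PIs

### 2.1 Two networks

**Theorem 1.** *Let $t=\alpha(n+1)-1$. Then $\Delta_{n,2}\le0$ for every $n$.*

Independence is essential here. Let $s=\lfloor t\rfloor$ and $\mu=(s+1)/(n+1)\le\alpha$. Put $n+1$ patterns in random order, of which $s+1$ equal $(1,0)$, another $s+1$ equal $(0,1)$, and the rest equal $(0,0)$. For these exchangeable data, the algorithm misses the new observation whenever its pattern is nonzero. This has probability $2\mu$, which tends to $2\alpha$.

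*Proof of Theorem 1.* If $s<0$, no network passes, so assume $s\ge0$. The function $\Psi(p)=\mathbb P(\mathrm{Bin}(n,p)\le s)$ is the survival function of the $\mathrm{Beta}(s+1,n-s)$ law. This law has mean $\mu$ and a log-concave density $f$, so $\Psi/f$ is nonincreasing. The function $R(w)=w\Psi^{-1}(w)$ has derivative $p-\Psi(p)/f(p)$ at $w=\Psi(p)$. Hence $R$ is concave.

Let $w_k=\mathbb P(\hat k=k)$. Then $w_k\le\Psi(p_k)$, that is, $p_k\le\Psi^{-1}(w_k)$. Define $p$ by $\Psi(p)=(w_1+w_2)/2\le1/2$. Then
$$\mathbb E[p_{\hat k}]\le R(w_1)+R(w_2)\le2p\Psi(p).$$
If $p\le\mu$, the right side is at most $\mu$.

For $p\ge\mu$, the binomial probabilities are nondecreasing on $\{0,\dots,s+1\}$. Therefore
$$\frac{d}{dp}\{p\Psi(p)\}=\Psi(p)-(s+1)\,\mathbb P(\mathrm{Bin}(n,p)=s+1)\le0 ,$$
and $2p\Psi(p)\le2\mu\Psi(\mu)$. It remains to see that $\Psi(\mu)\le1/2$. For $s=0$ this reads $(1+1/n)^{-n}\le1/2$. For $s\ge1$ it holds because the median of $\mathrm{Beta}(a,b)$ is at most its mean when $1<a<b$ (Groeneveld and Meeden, 1977). ∎

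### 2.2 A fixed number of networks

From now on, $t$ is any cutoff in $[\alpha n-1,\alpha n]$.

**Theorem 2.** *Fix $K\ge1$.*

(a) *If $K<\kappa(\alpha)$, then as $n\to\infty$,*
$$\Delta_{n,K}=-(1+o(1))\,\sigma\sqrt{\log_Kn}.$$
*Moreover, $\Delta_{n,K}<0$ whenever $\log_Kn\ge(2^{K+2}/\gamma_K)^6$.*

(b) *If $K\ge\kappa(\alpha)$, then*
$$0<\liminf_{n\to\infty}\Delta_{n,K}\le\limsup_{n\to\infty}\Delta_{n,K}\le\sqrt{\log(K+1)/2}.$$

For rational $\alpha$, it follows that $K^*(n,\alpha)=\kappa(\alpha)-1$ for all large $n$. For irrational $\alpha$, it follows that $K^*(n,\alpha)\to\infty$. Since $\kappa(1/3)=3$, Theorem 1 is false for three networks.

The idea behind (a) is as follows. The sorted sequence $\xi_1,\dots,\xi_{K+1}$ ends at $-\alpha\sqrt n$. Unless it is already very negative at the start, one of its $K$ steps must be an exponentially large drop. If all networks before the drop fail, the algorithm returns a very conservative interval. We show that this happens often enough to outweigh the selection bias. The obstruction in (b) is a set of networks with miscoverage near $\alpha$ that almost never fail together, and Lemma 1(iii) provides such a set.

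Let $F_j$ be the event that networks $1,\dots,j$ all fail, and let $F_0$ be the sure event.

**Lemma 2.** *Let $P$ be sorted, $1\le j\le K+1$ and $\xi_j\le-h\le0$. Then*
$$\Delta(P)\le\sqrt{\log(j)/2}-h\,\mathbb P(F_{j-1}).$$

*Proof.* On $F_{j-1}$ we have $\xi_{\hat k}\le\xi_j\le-h$. Otherwise $\hat k<j$ and $S_{\hat k}\le\alpha n$, so $\xi_{\hat k}\le W$, where $W$ is the maximum of $0$ and the variables $(np_k-S_k)/\sqrt n$, $k<j$. Hoeffding's lemma gives $\mathbb E[e^{\theta W}]\le je^{\theta^2/8}$ for $\theta>0$. Jensen's inequality and optimization over $\theta$ yield $\mathbb E[W]\le\sqrt{\log(j)/2}$. ∎

The next lemma is the only place where the arithmetic of $\alpha$ enters the upper bounds. It uses a standard consequence of the Cauchy–Schwarz inequality. If $\tilde P\ll P$ and $E$ is an event determined by $n$ draws, then
$$P^n(E)\ge\tilde P^n(E)^2\exp\{-n\chi^2(\tilde P\|P)\},\qquad \chi^2(\tilde P\|P)=\sum_{a:P(a)>0}\frac{\tilde P(a)^2}{P(a)}-1. \tag{1}$$

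**Lemma 3.** *Let $j<\kappa(\alpha)$, $h\ge1$ and $n\ge\Lambda_jh^2$. If $\xi_1,\dots,\xi_j\ge-h$, then $\mathbb P(F_j)\ge\exp(-\Lambda_jh^2)$.*

*Proof.* Restrict $P$ to the first $j$ coordinates and write $\gamma=\gamma_j$. Let $T=\{a:P(a)\ge2^{-j-2}\gamma\}$, so that $P(T^c)\le\gamma/4$. Since $h/\sqrt n\le\gamma/2$, every $k\le j$ satisfies
$$P(A_k=1\mid A\in T)\ge p_k-\gamma/4\ge\alpha-3\gamma/4 .$$
Thus $v(T)>\alpha-\gamma$. No element of $V_j$ lies in $(\alpha-\gamma,\alpha+\gamma)$, so in fact $v(T)\ge\alpha+\gamma$. Let $Q$ be a law on $T$ with $Q(A_k=1)\ge\alpha+\gamma$ for all $k\le j$.

Put $\theta=2^jh/(\gamma\sqrt n)\le1$ and $\tilde P=(1-\theta)P+\theta Q$. Then
$$\tilde P(A_k=1)\ge\alpha-h/\sqrt n+\theta\gamma\ge\alpha+j/\sqrt n .$$
Hoeffding's inequality gives $\tilde P^n(F_j)\ge1-je^{-2j^2}\ge1/2$. Because $Q$ is supported on $T$,
$$n\chi^2(\tilde P\|P)=n\theta^2\chi^2(Q\|P)\le n\theta^22^{j+2}/\gamma=\Lambda_jh^2/2 .$$
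By (1), $\mathbb P(F_j)\ge\frac14\exp(-\Lambda_jh^2/2)\ge\exp(-\Lambda_jh^2)$. ∎

**Lemma 4.** *Let $1\le r\le K<\kappa(\alpha)$. Suppose that $L_j=\log_{K+1-j}n$ is defined and satisfies $L_j\ge64\Lambda_j^2$ for $r\le j\le K$. Put $h_j=\sqrt{L_j/(8\Lambda_j)}$. Then every sorted $P$ satisfies $\xi_r\le-h_r$ or $\Delta(P)\le-h_r$. In particular, if $r=1$, then $\Delta_{n,K}\le-h_1$.*

*Proof.* Set $L_{K+1}=n$ and $h_{K+1}=n^{1/4}$. Then $L_{j+1}=e^{L_j}$, and $h_j\ge L_j^{1/4}\ge1$ for $r\le j\le K+1$. Since $n\ge L_K\ge\alpha^{-4}$, we have $\xi_{K+1}\le-h_{K+1}$.

Suppose that $\xi_r>-h_r$. Then some $j\in\{r,\dots,K\}$ has $\xi_j>-h_j$ and $\xi_{j+1}\le-h_{j+1}$. As $P$ is sorted and $\Lambda_jh_j^2=L_j/8\le n$, Lemma 3 gives $\mathbb P(F_j)\ge e^{-L_j/8}$. On the other hand, $h_{j+1}\ge e^{L_j/4}$. Lemma 2 at index $j+1$ yields
$$\Delta(P)\le j-e^{L_j/8}\le j-L_j/8\le-L_j/16\le-h_r ,$$
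where we used $L_j\ge16j$ and $L_j\ge L_r\ge256$. The last claim follows from $\Delta(P)\le\xi_1$. ∎

For the lower bounds, let $G(\xi)=\mathbb P(\mathrm{Bin}(n,\alpha+\xi/\sqrt n)>t)$ be the failure probability of a single network. It is defined and nondecreasing for $-\alpha\sqrt n\le\xi\le(1-\alpha)\sqrt n$. By Hoeffding's inequality,
$$G(-h)\le\exp\{-2(h-1)^2\}\qquad\text{for }1\le h\le\alpha\sqrt n. \tag{2}$$

**Lemma 5.** *For every $K\ge0$ and every $\xi$ in the domain of $G$,*
$$\Delta_{n,K+1}\ge(1-G(\xi))\,\xi+G(\xi)\,\Delta_{n,K}. \tag{3}$$
*Moreover, $\Delta_{n,K}\ge-3-\sqrt{\log_Kn}$ for $0\le K\le\log^*n$.*

*Proof.* For (3), put a new network at the front of the list. Give it miscoverage $\alpha+\xi/\sqrt n$ and a miss indicator that is independent of the others.

The second claim holds for $K=0$. Suppose it holds for some $K<\log^*n$. Put $L=\log_Kn>1$, $g=3+\sqrt L\le4\sqrt L$ and $h=1+\sqrt{\log(g)/2}$. If $h\le\alpha\sqrt n$, then $G(-h)\le1/g$ by (2), and (3) gives $\Delta_{n,K+1}\ge-h-1$. If $h>\alpha\sqrt n$, the same bound is trivial. Finally,
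$$h+1\le2+\sqrt{\log2+\log(L)/4}\le3+\sqrt{\log L}.\qquad∎$$

*Proof of Theorem 2(a).* We have $64\Lambda_K^2=(2^{K+2}/\gamma_K)^6$, and both $\Lambda_j$ and $L_j$ increase with $j$. The finite-sample claim is therefore Lemma 4 with $r=1$.

For the asymptotic claim, let $L=\log_Kn$. Then $L\to\infty$, $L\le\log n$ and $\log_{K-1}n=e^L$. For every fixed $\beta>0$,
$$G(-\beta\sigma\sqrt L)=\exp\{-(\beta^2/2+o(1))L\}. \tag{4}$$
The upper bound in (4) is Bernstein's inequality. The lower bound follows by taking $i=\lfloor\alpha n\rfloor+1$ in the inequality of Slud (1977): for integers $i$ with $np\le i\le n(1-p)$,
$$\mathbb P(\mathrm{Bin}(n,p)\ge i)\ge1-\Phi\big((i-np)/\sqrt{np(1-p)}\big),$$
where $\Phi$ is the standard normal distribution function.

Fix $\epsilon\in(0,1)$ and put $h_\pm=(1\pm\epsilon)\sigma\sqrt L$. Lemma 5 and (4) give
$$\Delta_{n,K}\ge-h_+-G(-h_+)(3+e^{L/2})=-h_+-o(1).$$

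For the converse, there is a constant $c>0$ such that, with $H=ce^{L/2}$ and $n$ large, every sorted $P$ satisfies $\xi_2\le-H$ or $\Delta(P)\le-H$. For $K=1$ take $c=\alpha$, and for $K\ge2$ use Lemma 4 with $r=2$. If $\Delta(P)\le-H$ or $\xi_1\le-h_-$, then $\Delta(P)\le-h_-$ for large $n$. In the remaining case, $\xi_2\le-H$ and $\mathbb P(F_1)\ge G(-h_-)$. Lemma 2 and (4) then give
$$\Delta(P)\le1-HG(-h_-)=1-c\exp\big\{\tfrac12\big(1-(1-\epsilon)^2+o(1)\big)L\big\}\le-h_-$$
for large $n$, uniformly in $P$. Since $\epsilon$ is arbitrary, the claim follows. ∎

*Proof of Theorem 2(b).* The upper bound is Lemma 2 with $j=K+1$ and $h=0$. For the lower bound, we may assume by monotonicity that $K=\kappa(\alpha)$.

Take $Q$ and $\lambda$ from Lemma 1(iii). Let $\Sigma$ be the covariance matrix of $A$ under $Q$, and let $Z\sim N(0,\Sigma)$. Each $Z_k$ has variance $\sigma^2>0$, and $\lambda'Z=0$ almost surely. For $\delta\in\mathbb R^K$, let $\pi_k(\delta)$ be the probability that $k$ is the first index with $Z_k+\delta_k\le0$. This is continuous in $\delta$.

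Put $w=\pi(0)$. The coordinates of $Z$ cannot all be positive, so $w$ is a probability vector, and $w_1=1/2$. Under $Q$, the variable $w'A$ has mean $\alpha$ and is at least $1/2>\alpha$ when $A_1=1$. Hence $w'\Sigma w>0$. By continuity, we can fix $\theta>0$ so small that $\delta=\theta\Sigma w$ satisfies $\delta'\pi(\delta)>0$.

For large $n$, define the law
$$P_n(a)=Q(a)\{1+\theta(w'a-\alpha)/\sqrt n\}.$$
Under $P_n$ we have $\xi_k=\delta_k$ for $k\le K$. By the Lindeberg–Feller theorem, the vector with entries $(S_k-t)/\sqrt n$ converges in law to $Z+\delta$. Therefore
$$\Delta(P_n)=\delta'\pi(\delta)+o(1)-\alpha\sqrt n\,\mathbb P(F_K),$$
and it suffices to show that $\mathbb P(F_K)=O(1/n)$.

We have $\sum_k\lambda_kS_k=\alpha n$ almost surely. On $F_K$, this forces $-1<S_k-\alpha n<1/\lambda_k$ for every $k$, which leaves a bounded number of values for the counts. Since $\lambda'A\notin\{0,1\}$, there are coordinates $i,k$ with $Q(A_i\ne A_k)>0$. The pair $(A_i,A_k)$ takes the values $(1,0)$ and $(0,1)$ with equal positive $Q$-probability, and $(0,0)$ with probability at least $1-2\alpha>0$.

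Hence, for some $\beta>0$ and all large $n$, the law of this pair under $P_n$ is a mixture of three components. The first two are the laws of $(\eta,0)$ and $(0,\eta)$ for a fair coin $\eta$, each with weight $\beta$. Condition on the component from which each holdout observation is drawn, and on all draws from the third component. Outside an event of exponentially small probability, each of the first two components is used at least $\beta n/2$ times. Then $S_i$ and $S_k$ are shifts of independent symmetric binomials with at least $\beta n/2$ trials each. Every value of $(S_i,S_k)$ thus has probability $O(1/n)$. ∎

### 2.3 A growing number of networks

Call $\alpha$ *Diophantine* if there are $c_0,\nu>0$ such that $|\alpha-a/b|\ge c_0b^{-\nu}$ for all integers $a$ and $b\ge1$. Lebesgue-almost every number is Diophantine, and so is every algebraic irrational.

**Theorem 3.** *Let $\alpha$ be Diophantine. There are constants $c,C>0$, depending only on $\alpha$, such that the following hold for all $n\ge C$.*

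(a) *If $1\le K\le\log^*n-C$, then*
$$-C\sqrt{\log_Kn}\le\Delta_{n,K}\le-c\sqrt{\log_Kn}.$$

(b) *If $\log^*n+C\le K\le e^n$, then*
$$c\sqrt{\log(K-\log^*n)}\le\Delta_{n,K}\le C\sqrt{\log(K-\log^*n)}.$$

*In particular, $K^*(n,\alpha)=\log^*n+O(1)$. Both lower bounds on $\Delta_{n,K}$ hold for every $\alpha\in(0,1/2)$.*

The first $\log^*n$ networks therefore do not count toward the familiar penalty $\sqrt{\log(K)/n}$.

Irrationality alone would not be enough for this conclusion. Take $t=\alpha n$ and any sequence $f(n)\to\infty$. For a rational $\alpha_0\in(0,1/2)$ with denominator $b$, the algorithm is the same at all levels in $[\alpha_0,\alpha_0+1/(bn))$. By Theorem 2(b), $b$ networks can undercover at all these levels once $n$ is large. So, for every $N$, the levels with $K^*(n,\alpha)<f(n)$ for some $n\ge N$ contain a dense open set. By Baire's theorem, some irrational $\alpha$ has $K^*(n,\alpha)<f(n)$ infinitely often.

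*Proof of Theorem 3.* Write $\ell=\log^*n$. Define $\omega_0=1$ and $\omega_{i+1}=e^{\omega_i}$, so that $\log_{\ell-1-i}n>\omega_i$ for $0\le i<\ell$. Throughout, $C$ is a sufficiently large integer.

We begin with the upper bounds. By Lemma 1(i), $\gamma_j\ge c_0((j+1)!)^{-\nu}$. Hence there is a $B\ge3$ with $64\Lambda_j^2\le\exp(Bj^2)$ for all $j$. If $L_j\ge\exp(Bj^2)$, then $L_j\ge4Bj^2$, and so $L_{j+1}\ge\exp(B(j+1)^2)$. Thus Lemma 4 applies as soon as
$$\log_{K+1-r}n\ge\exp(Br^2). \tag{5}$$

In case (a), $\log_Kn>\omega_{C-1}\ge e^B$. So (5) holds with $r=1$, and $\Delta_{n,K}\le-\sqrt{\log_K(n)/(8\Lambda_1)}$.

In case (b), put $q=K-\ell\ge C$ and $r=2q+2$. We show that $\Delta_{n,K}\le\sqrt{\log(r)/2}$. If $r>K$, this is Lemma 2 with $j=K+1$. Otherwise
$$\log_{K+1-r}n=\log_{\ell-1-q}n>\omega_q\ge\exp(Br^2),$$
so (5) holds. By Lemma 4, every sorted $P$ has $\Delta(P)<0$ or $\xi_r<0$. In the latter case, apply Lemma 2 with $j=r$.

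We turn to the lower bounds, for arbitrary $\alpha$. The one in (a) follows from Lemma 5, because $\log_Kn>1$. For (b), let $q=K-\ell$ again and put
$$\xi=\min(\sigma/4,\,1-2\alpha)\sqrt{\log q}.$$
Then $\xi\ge2$, and $\log q\le n$ implies $\alpha+\xi/\sqrt n\in[\alpha,1-\alpha]$. By (2), a network with miscoverage $\alpha-2/\sqrt n$ passes with probability at least $1/2$. Applying (1) to the two Bernoulli laws gives
$$1-G(\xi)\ge\tfrac14\exp\{-(\xi+2)^2/\sigma^2\}\ge\tfrac14q^{-1/4}.$$
Lemma 5 gives $\Delta_{n,\ell}\ge-4$. Applying (3) $q$ times, we obtain
$$\Delta_{n,K}\ge\xi-(\xi+4)G(\xi)^q\ge\xi-(\xi+4)\exp(-q^{3/4}/4)\ge\xi/2.\qquad∎$$

### 2.4 Discussion of contributions

Our results are consistent with the lower bound of Aldirawi, Li and Guo (2026), whose fallback has risk exactly $\alpha$. They show that a safe fallback, such as the one in KJL, reverses the sign of the worst-case error for small grids. For fixed $K$, Theorem 2 says exactly when this happens, and it gives the leading constant when it does.

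The fallback need not be the whole real line. Lemma 4 uses Lemma 2 only with $h\le n^{1/4}$, and for such $h$ the proofs need only $\xi_{K+1}\le-n^{1/4}$. The finite-sample guarantee in Theorem 2(a) and the upper bound in Theorem 3(a) therefore hold for any fixed fallback with miscoverage at most $\alpha-n^{-1/4}$. The candidates, however, must be fixed before $D_2$ is seen. The results do not cover a choice among intervals that have each been conformalized on $D_2$.

Several tools are borrowed. The Beta law in Theorem 1 is the one behind tolerance intervals (Wilks, 1941). The function $R$ is the revenue curve of auction theory (Bulow and Roberts, 1989), and (3) is the recursion of sequential posted pricing (Blumrosen and Holenstein, 2008). That i.i.d. data permit valid predictors beyond the conformal ones has been shown in a different setting by Vovk (2025). The main new steps are the gap argument of Lemma 3 and its use across iterated-logarithmic scales in Lemma 4.

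## 3 Numerical example

KJL use $\alpha=0.1$ and $K=10$, and their artificial data have $n=25{,}000$ holdout observations. Since $\kappa(0.1)=10$, their grid is exactly the smallest one that is not eventually free. Since $V_{10}$ is finite, the same grid size is eventually free at every other level sufficiently close to $0.1$. The next result shows how slowly the asymptotics set in.

**Corollary 1.** *Let $\alpha=0.1$.*

(i) *Six networks are not free for $25{,}000\le n\le90{,}000$.*

(ii) *Nine networks are not free for $25{,}000\le n\le\exp(\exp(\exp(729)))$.*

(iii) *Nine networks are free whenever $\log_9n\ge10^{32}$.*

*Proof.* Lemma 1(i) gives $\gamma_9\ge1/90$, and $(2^{11}\cdot90)^6<10^{32}$. So (iii) follows from Theorem 2(a).

Let $n\ge25{,}000$. Here $\sigma=0.3$ and $\sigma\sqrt n>47.4$. Bernstein's inequality gives
$$G(-3.5\sigma)\le\exp\{-3.47^2/(2\cdot1.025)\}\le0.003 .$$
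For $|z|\le1$, let $p=\alpha+\sigma z/\sqrt n$ and $\tilde\sigma^2=p(1-p)$. Then $\tilde\sigma\sqrt n\ge47$ and $z\sigma/\tilde\sigma\le z$. The Berry–Esseen theorem for i.i.d. summands holds with constant $1/2$ (Shevtsova, 2011), so
$$G(\sigma z)\le\Phi(z+1/47)+1/94\le\Phi(z)+0.02 .$$
By (3), if $\Delta_{n,K}/\sigma\ge v$ and $v\le z$, then $\Delta_{n,K+1}/\sigma\ge z-G(\sigma z)(z-v)$. Starting from $v=-100$, six steps give the following bounds.

| Step | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $z$ | $-3.5$ | $-1$ | $0$ | $0.2$ | $0.5$ | $0.5$ |
| upper bound on $G(\sigma z)$ | $0.003$ | $0.18$ | $0.52$ | $0.60$ | $0.712$ | $0.712$ |
| new lower bound $v$ | $-4$ | $-1.54$ | $-0.81$ | $-0.41$ | $-0.15$ | $0.03$ |

Thus $\Delta_{n,K}\ge-30$ implies $\Delta_{n,K+6}>0$. The premise holds for $K=0$ if $n\le90{,}000$, which proves (i). By Lemma 5, it holds for $K=3$ if $\log_3n\le729$, which proves (ii). ∎

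These are worst-case statements. They do not conflict with the good coverage that KJL observe on their data sets.

## 4 Conclusion

Trying non-nested intervals on one holdout set until one passes has exact distribution-free average coverage, provided the number of attempts is small enough. The permitted number eventually equals $\kappa(\alpha)-1$ at rational levels, and it is $\log^*n+O(1)$ at almost all levels. In practice, a second attempt is always free under the conformal cutoff. At the level and holdout size used by KJL, the exact number under that cutoff lies between two and five, and we leave its value open.
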